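# Sharp complexity of a nonmonotone derivative-free algorithm employing coordinate rotations and simplex gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Algorithm NMDFU of Grippo and Rinaldi, which combines nonmonotone line searches of memory $M$ with simplex gradients and Rosenbrock rotations. Assuming bounded initial stepsizes, we replace its qualitative convergence theorem by an explicit bound on the number of major steps in which the gradient norm is at least $\varepsilon$. The bound holds for every continuously differentiable function with a compact initial level set. It also holds for every function that is bounded below and has a uniformly continuous gradient. For Lipschitz gradients its order is $\varepsilon^{-(2+2^{M+1})}$. We prove that admissible runs attain this order when $M\ge1$, the dimension is at least $M+2$ and the Lipschitz constant is large enough. With unbounded initial stepsizes, convergence can fail even on a strictly convex quadratic. A different choice of the sample points, which costs no additional function value, removes the restriction on the stepsizes and gives the order $\varepsilon^{-2}$ for Lipschitz gradients and every $M$.

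**Keywords** Derivative-free optimization · Nonmonotone linesearch techniques · Worst-case complexity · Rosenbrock method · Simplex gradient

## 1 Introduction

We are concerned with the minimization of a continuously differentiable function $f:R^n\to R$ when only function values can be computed. For this problem Grippo and Rinaldi [12] proposed Algorithm NMDFU. Each of its major steps searches along $n$ orthonormal directions, then searches along a negative simplex gradient, and finally rotates the directions by the method of Rosenbrock [14]. The line searches derive from [7,13]. As in [11], they may compare a trial value with the largest of the last $M+1$ function values. The main theorem of [12], Proposition 13, states that all limit points are stationary when the initial level set is compact. It gives no rate.

Complexity bounds are known for several related methods. For Lipschitz gradients, $O(\varepsilon^{-2})$ iterations bring the gradient norm below $\varepsilon$ in monotone direct search [16] and in monotone derivative-free linesearch methods [3]. The same order holds for nonmonotone methods that use derivatives [2,5,10].

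The closest result is due to Ding, Tran and Vicente [8]. They obtain the order $\varepsilon^{-2}$ for direct search with a max-type acceptance rule and one stepsize common to all directions. They also list the algorithm of [12] among the methods whose complexity has not been established. In these results a fixed memory affects the constant, but not the exponent.

The aim of this paper is to determine the complexity of NMDFU, while keeping the freedom that [12] allows in the signs, the reference values and the use of arbitrarily small initial stepsizes. Let $N(\varepsilon)$ be the number of major steps containing an iterate with gradient norm at least $\varepsilon$, and let $F=f(x_0)-\inf f$ be finite. We obtain the following results.

1. If the initial stepsizes along the orthonormal directions are at most $\bar\Delta$, then $N(\varepsilon)$ has an explicit bound in terms of a modulus of continuity of $\nabla f$. This covers all functions admitted in [12], and it does not require compact level sets when $\nabla f$ is uniformly continuous. For Lipschitz gradients the bound is, apart from an additive logarithmic term,
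$$
N(\varepsilon)=O\Big(F\varepsilon^{-2}\,(1+\bar\Delta/\varepsilon)^{2^{M+1}}\Big).\tag{1}
$$
2. If $M\ge1$, $n\ge M+2$ and the Lipschitz constant is large enough, then (1) is attained for all small $\varepsilon$, up to a constant factor. For the value $M=3$ used in the experiments of [12], the worst-case order is therefore $\varepsilon^{-18}$.
3. Without a bound on the initial stepsizes, Proposition 13 of [12] does not hold as stated.
4. Suppose that a failed search passes its last trial point to the simplex gradient, instead of its first one. Then convergence holds for arbitrary initial stepsizes, and $N(\varepsilon)=O(\varepsilon^{-2})$ for Lipschitz gradients and every $M$.

The analysis in [12] relies on the searches along the orthonormal directions. A nonmonotone search, however, may accept a very short uphill step along a direction of large slope. We show that the simplex gradient compensates for such steps, and that the exponent in (1) measures the price of doing so.

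Section 2 recalls the algorithm and states the assumptions. In Sect. 3 we relate the gradient to the steps taken in one major step. Section 4 turns this relation into a complexity bound, and Sect. 5 contains the main convergence result and the counterexample. The lower bound is proved in Sect. 6. Open questions are collected in Sect. 7.

## 2 The algorithm and the assumptions

The iterates are $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$ and $\mathcal L_0=\{x:f(x)\le f_0\}$, and we suppose throughout that $F=f_0-\inf f$ is finite. For a fixed integer $M\ge0$, the reference value $W_k$ is any number such that
$$
f_k\le W_k\le m_k:=\max_{0\le j\le\min(k,M)}f_{k-j}.\tag{2}
$$
The linesearch parameters satisfy $0<\theta_l<\theta_u<1<\mu_l<\mu_u$ and $0<\gamma<\gamma_1$. We put $\kappa=\max\{1/\theta_l,\mu_u\}$. A stepsize $\alpha$ is *acceptable* if
$$
f(x_k+\alpha d_k)\le W_k-\gamma\alpha^2\|d_k\|^2 .
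$$
The two line searches of [12] differ only in the set $\mathcal T$ of permitted signs.

> **Line searches NDFLS1** ($\mathcal T=\{1,-1\}$) **and NDFLS2** ($\mathcal T=\{1\}$)
>
> *Data.* $d_k\neq0$, an initial stepsize $\Delta_k>0$ and a threshold $\rho_k>0$.
>
> *Step 1.* Set $\alpha=\Delta_k$. As long as no $t\alpha$ with $t\in\mathcal T$ is acceptable, return $\alpha_k=0$ if $\alpha\|d_k\|<\rho_k$, and otherwise multiply $\alpha$ by a factor in $[\theta_l,\theta_u]$.
>
> *Step 2.* Replace $\alpha$ by an acceptable $t\alpha$ with $t\in\mathcal T$. If $|\alpha|<\Delta_k$, return $\alpha_k=\alpha$.
>
> *Step 3.* Choosing $\mu\in[\mu_l,\mu_u]$ at each pass, replace $\alpha$ by $\mu\alpha$ as long as both
> $$f(x_k+\alpha d_k)<f_k-\gamma_1\alpha^2\|d_k\|^2$$
> and
> $$f(x_k+\mu\alpha d_k)<\min\{f(x_k+\alpha d_k),\,f_k-\gamma\mu^2\alpha^2\|d_k\|^2\}.$$
> Then return $\alpha_k=\alpha$.

Both procedures terminate, because $\rho_k>0$ and $f$ is bounded below. A search *fails* if it returns $\alpha_k=0$.

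> **Algorithm NMDFU**
>
> *Data.* $x_0\in R^n$, $\rho_0>0$, $\theta\in(0,1)$, and the coordinate directions $d^i=e_i$, $i=1,\dots,n$.
>
> Each line search is one iteration. Set $\rho_{k+1}=\theta\rho_k$ if it fails, and $\rho_{k+1}=\rho_k$ otherwise. Major step $\ell=0,1,\dots$ starts at iteration $k_\ell=\ell(n+1)$, from $y^0=x_{k_\ell}$.
>
> *Step 1 (basic searches).* For $i=1,\dots,n$, apply NDFLS1 along $d_k=d^i$ and store $y^i=x_k+\eta_kd^i$. Here $\eta_k=\alpha_k$ if $\alpha_k\ne0$, and $\eta_k=\Delta_k$ otherwise.
>
> *Step 2 (acceleration).* Compute the gradient $g$ of the affine function that interpolates $f$ at $y^0,\dots,y^n$. Apply NDFLS2 along $d_k=-g$.
>
> *Step 3 (rotation).* Put $\sigma^i=(x_{k_{\ell+1}}-y^0)^Td^i$. Put $a^i=\sum_{j\ge i}\sigma^jd^j$ if $\sigma^i\ne0$, and $a^i=d^i$ otherwise. Obtain the new directions by Gram–Schmidt orthonormalization of $a^1,\dots,a^n$.

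If $g=0$, we regard the acceleration search as failed. The rotation produces an orthonormal basis and leaves $d^i$ unchanged when $\sigma^i=0$ [12, Proposition 10].

The $i$th basic search starts from one of $y^0,\dots,y^{i-1}$, and $\eta_k\neq0$. Hence the sample points are affinely independent, $g$ coincides with the least squares solution used in [12], and
$$
g^Td^i=\frac{f(x_k+\eta_kd^i)-f_k}{\eta_k},\qquad k=k_\ell+i-1.\tag{3}
$$

We also consider a variant, **Algorithm NMDFU′**. Its only difference is that, after a failed basic search, $\eta_k$ is the *last* stepsize tried. Thus $0<\eta_k<\rho_k$, and $f(y^i)$ has already been computed.

We call a basic search *misdirected* if
$$
|\alpha_k|=\Delta_k\quad\text{and}\quad f(x_k-\alpha_kd_k)<f_k<f_{k+1}.
$$
This can happen when $W_k>f_k$, for example in an implementation that takes the positive sign whenever it is acceptable.

**Assumption 1** There is $\bar\Delta\ge0$ such that, in each major step containing a misdirected search, every failed basic search has $\eta_k\le\max\{\bar\Delta,\rho_k\}$.

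For NMDFU this holds if $\Delta_k\le\bar\Delta$ in the basic searches. It holds with $\bar\Delta=0$ for every run of NMDFU′. It also holds with $\bar\Delta=0$ for every run of NMDFU without misdirected searches, and so whenever $M=0$.

**Assumption 2** There is a continuous, increasing, concave function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)\ge\gamma_1t$, such that
$$
\|\nabla f(y)-\nabla f(x)\|\le\omega(\|y-x\|)
$$
whenever $x\in\mathcal L_0$ and $\|y-x\|\le\bar r:=\max\{\bar\Delta,\kappa\rho_0,\kappa\sqrt{F/\gamma}\}$.

*Remark 3* Assumption 2 holds if $\mathcal L_0$ is compact, and also if $\nabla f$ is uniformly continuous on $R^n$. In both cases the function
$$
t\mapsto\sup\{\|\nabla f(y)-\nabla f(x)\|:\ x\in\mathcal L_0,\ \|y-x\|\le\min(t,\bar r)\}
$$
is bounded and tends to zero with $t$. We may take for $\omega$ its least concave majorant plus $\gamma_1t$. If $\nabla f$ is Lipschitz continuous with constant $L\ge\gamma_1$, we may take $\omega(t)=Lt$. □

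Concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, which we use repeatedly.

Let $s_k=\|x_{k+1}-x_k\|$. Put $h_k=\rho_k$ if search $k$ fails, and $h_k=s_k$ otherwise. Define
$$
\bar h_\ell=\max_{k_\ell\le k<k_{\ell+1}}h_k,\qquad G_\ell=\max_{k_\ell\le k<k_{\ell+1}}\|\nabla f(x_k)\|,\qquad N(\varepsilon)=\#\{\ell:G_\ell\ge\varepsilon\}.
$$
Every iteration satisfies
$$
f_{k+1}\le m_k-\gamma s_k^2.\tag{4}
$$
Consequently $\{m_k\}$ is nonincreasing, $x_k\in\mathcal L_0$ and $\kappa h_k\le\bar r$ for all $k$.

## 3 Derivative-free line searches and simplex gradients

In this section Assumptions 1 and 2 are in force. We first estimate the directional derivative in a single search, using mean value arguments of the kind introduced in [7].

**Proposition 4** *Let $d_k\neq0$ and $u_k=d_k/\|d_k\|$.*

(i) *In an acceleration search, $\nabla f(x_k)^Tu_k\ge-2\kappa\,\omega(h_k)$.*

(ii) *In a basic search that is not misdirected, $|\nabla f(x_k)^Tu_k|\le2\kappa\,\omega(h_k)$.*

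*Proof* Put $\phi(\tau)=f(x_k+\tau u_k)$. Suppose that
$$
\phi(\beta_2)-\phi(\beta_1)\ge-\gamma_1(\beta_2-\beta_1)^2\quad\text{for some }0\le\beta_1<\beta_2\le\kappa h_k.\tag{5}
$$
Then $\phi'\ge-\gamma_1\kappa h_k$ at some point of $[0,\kappa h_k]$, so that
$$
\phi'(0)\ge-\gamma_1\kappa h_k-\omega(\kappa h_k)\ge-2\kappa\,\omega(h_k).
$$

(i) If the search fails or reduces the initial stepsize, its last rejected trial has length $\beta\le\kappa h_k$. Since $W_k\ge f_k$, (5) holds for the pair $(0,\beta)$. Otherwise Step 3 ends with one of the inequalities
$$
\phi(s_k)\ge\phi(0)-\gamma_1s_k^2,\qquad\phi(\mu s_k)\ge\phi(s_k),\qquad\phi(\mu s_k)\ge\phi(0)-\gamma\mu^2s_k^2,
$$
each of which implies (5).

(ii) If the search fails or reduces the initial stepsize, both signs were rejected, and the preceding argument applies to $u_k$ and to $-u_k$.

Otherwise we may suppose by symmetry that $\alpha_k>0$. The lower bound on $\phi'(0)$ follows as in (i). If $f_{k+1}\le f_k$, the mean value theorem gives $\phi'(0)\le\omega(s_k)$. If $f_{k+1}>f_k$, no expansion has occurred. As the search is not misdirected, $\phi(-s_k)\ge\phi(0)$. Thus (5) holds along $-u_k$, which gives the upper bound. □

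No such estimate is available for a misdirected search. The next proposition shows that the acceleration search supplies a substitute.

**Proposition 5** *Let $K=4n(n+6\kappa)$ and $B=\omega(\bar\Delta)$. Every major step satisfies*
$$
G_\ell^2\le K\,\omega(\bar h_\ell)\,(G_\ell+B).\tag{6}
$$
*If the major step contains no misdirected search, then $G_\ell\le K\omega(\bar h_\ell)$.*

*Proof* Put $\Omega=\omega(\bar h_\ell)$ and $E=(n+2\kappa)\Omega$. Let $v=\nabla f(x_{k_\ell+n})$ be the gradient at the start of the acceleration search. Then
$$
\|\nabla f(x_k)-v\|\le n\Omega,\qquad k_\ell\le k\le k_\ell+n,
$$
and hence $\|v\|\le G_\ell\le\|v\|+n\Omega$. Write $v^i=v^Td^i$ and $g^i=g^Td^i$. By Proposition 4(ii),
$$
|v^i|\le E\quad\text{unless the $i$th search is misdirected.}\tag{7}
$$
If $\|v\|\le\sqrt nE$, then $G_\ell\le K\Omega$ and (6) follows. By (7), this is the case when no search is misdirected.

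Suppose now that $\|v\|>\sqrt nE$. Then $G_\ell\le2\|v\|$, and the bound in Assumption 1 applies to this major step. By (3) and the mean value theorem, $|g^i-v^i|\le E$ after a successful search and $|g^i-v^i|\le E+B$ after a failed one. Failed searches also satisfy (7). Therefore
$$
v^Tg\ge\|v\|^2-\sqrt nE\|v\|-nEB,\qquad\|g\|\le2\|v\|+\sqrt nB.
$$
Proposition 4(i) gives $v^Tg\le2\kappa\Omega\|g\|$, and this is also true if $g=0$. Combining these inequalities, we obtain
$$
\|v\|^2\le n(n+6\kappa)\,\Omega\,(\|v\|+B).
$$
Since $\|v\|\le G_\ell\le2\|v\|$, this proves (6). □

## 4 A condition for global complexity bounds

By (6), a large gradient forces either a long step or a failure with a large threshold. The decrease obtained in a long step may be almost cancelled by the next $M$ iterations. The following lemma measures what remains. Its proof is a quantitative form of the backward induction in [11].

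**Lemma 6** *Let Assumption 2 hold, and suppose that (6) holds for all $\ell$ with some constants $K\ge1$ and $B\ge0$. Given $\varepsilon>0$, define $a>0$ by*
$$
\omega(a)=\frac{\varepsilon^2}{K(\varepsilon+B)}.\tag{8}
$$
*Then, with $\log_+=\max\{\log,0\}$,*
$$
N(\varepsilon)\le\frac{\gamma F}{\varepsilon^2}\left(\frac{(M+3)\varepsilon}{\gamma a}\right)^{2^{M+1}}+1+\frac{\log_+(\rho_0/a)}{\log(1/\theta)}.\tag{9}
$$

*Proof* Note that $\gamma a\le\omega(a)\le\varepsilon$, and put $A=(M+3)\varepsilon/(\gamma a)>1$. Consider a major step with $G=G_\ell\ge\varepsilon$. By concavity and (6),
$$
\omega(Ga/\varepsilon)\le\frac{G\varepsilon}{K(\varepsilon+B)}\le\frac{G^2}{K(G+B)}\le\omega(\bar h_\ell).
$$
Thus some iteration $k$ of this major step has $h_k\ge Ga/\varepsilon\ge a$.

If search $k$ fails, then $\rho_k\ge a$. Each failure multiplies the threshold by $\theta$, so the last two terms of (9) bound the number of major steps of this kind.

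Otherwise $s_k\ge Ga/\varepsilon$. Choose $k^*\in\{k,\dots,k+M\}$ with $f_{k^*+1}=m_{k+M+1}$. Let $S=\max_{k\le j\le k^*}s_j$, attained at $j=k'$. Then $G\le\varepsilon S/a$, and $\omega(S)\le(S/a)\omega(a)\le\varepsilon S/a$. For $k\le j\le k^*$ it follows that
$$
f_{j+1}-f_j\le\big(\|\nabla f(x_j)\|+\omega(s_j)\big)s_j\le\big(G+(M+1)\omega(S)\big)s_j\le(M+2)\frac{\varepsilon S}{a}\,s_j.\tag{10}
$$

Define $t_j=(m_k-f_{j+1})/(\gamma S^2)$ for these indices. By (4) and the monotonicity of $\{m_j\}$, we have $t_j\ge(s_j/S)^2$. In particular $t_{k'}\ge1$. From (10),
$$
t_{j-1}\le t_j+(A-1)\sqrt{t_j},\qquad k<j\le k^*.
$$
The numbers $\hat t_j=\min\{t_j,1\}$ therefore satisfy $\hat t_{j-1}\le A\,\hat t_j^{1/2}$, that is,
$$
\hat t_j/A^2\ge(\hat t_{j-1}/A^2)^2.
$$
Starting from $\hat t_{k'}=1$ and applying this at most $M$ times, we get $t_{k^*}\ge A^{2-2^{M+1}}$. As $S\ge a$,
$$
m_k-m_{k+M+1}=\gamma S^2t_{k^*}\ge\frac{(M+3)^2\varepsilon^2}{\gamma}\,A^{-2^{M+1}}.
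$$
Different major steps give different indices $k$, and
$$
\sum_{k\ge0}(m_k-m_{k+M+1})\le(M+1)F.
$$
Hence the first term of (9) bounds the number of major steps of the second kind. □

## 5 Global convergence and complexity of the algorithm

We can now state the main result.

**Proposition 7** *Let $f$ be continuously differentiable and bounded below. Consider a run of NMDFU or NMDFU′ under Assumptions 1 and 2.*

(i) *For every $\varepsilon>0$, the bound (9) holds with $K=4n(n+6\kappa)$ and $B=\omega(\bar\Delta)$.*

(ii) *We have $\nabla f(x_k)\to0$. In particular, all limit points are stationary.*

(iii) *If $\nabla f$ is Lipschitz continuous with constant $L\ge\gamma_1$, then*
$$
N(\varepsilon)\le\frac{\gamma F}{\varepsilon^2}\left[\frac{(M+3)KL}{\gamma}\Big(1+\frac{L\bar\Delta}{\varepsilon}\Big)\right]^{2^{M+1}}+1+\frac{\log_+\!\big(KL\rho_0(\varepsilon+L\bar\Delta)/\varepsilon^2\big)}{\log(1/\theta)}.\tag{11}
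$$

*Proof* Assertion (i) follows from Proposition 5 and Lemma 6. Since $N(\varepsilon)$ is finite for every $\varepsilon>0$, we have $G_\ell\to0$, which gives (ii). For (iii), take $\omega(t)=Lt$. Then (8) gives $a=\varepsilon^2/(KL(\varepsilon+L\bar\Delta))$. □

When $\bar\Delta=0$, the memory disappears from the exponent of $\varepsilon$ in (11).

**Corollary 8** *Let $f$ be continuously differentiable and bounded below, and let $M$ and the initial stepsizes be arbitrary. Consider any run of NMDFU′, or any run of NMDFU without misdirected searches. If $\mathcal L_0$ is compact or $\nabla f$ is uniformly continuous, then $\nabla f(x_k)\to0$. If $\nabla f$ is Lipschitz continuous, then $N(\varepsilon)=O(\varepsilon^{-2})$ as $\varepsilon\to0$.*

*Proof* Assumption 1 holds with $\bar\Delta=0$. Apply Remark 3 and Proposition 7. □

*Remark 9* For an $L$-Lipschitz gradient, the order $\varepsilon^{-2}$ also holds for NMDFU when $\Delta_k\ge\Delta_{\min}>0$ in all basic searches. Indeed, $\|\nabla f\|^2\le2LF$ on $\mathcal L_0$, and a misdirected search gives $\bar h_\ell\ge\Delta_{\min}$. The last assertion of Proposition 5, whose proof does not use Assumption 1, covers the other major steps. Thus Lemma 6 applies with $\omega(t)=Lt$, $B=0$ and the constant $\max\{K,\sqrt{2F/L}/\Delta_{\min}\}$. □

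Assumption 1 does not appear in Proposition 13 of [12]. The next result shows that it cannot simply be omitted.

**Proposition 10** *Let $f(x)=\frac12\|x\|^2$ on $R^3$, $x_0=(1,1,0)^T$ and $M\ge1$. For any values of the other parameters, there is a run of NMDFU with $\|\nabla f(x_k)\|>1/2$ for all $k$.*

*Proof* Take $W_0=f_0$ and $W_k=\max\{f_k,f_{k-1}\}$, which satisfies (2). We show by induction that each major step can start from a point $x$ and from directions such that
$$
d^3=e_3,\qquad x^Te_3=0,\qquad\xi_1:=x^Td^1\ne0,\qquad|\xi_2|>\tfrac12,\ \text{ where }\xi_2:=x^Td^2.\tag{12}
$$
This is true initially.

Along $d^1$, take a small initial stepsize and the downhill sign. The search returns some $\alpha\ne0$ and decreases $f$.

At the next iteration $W_k>f_k$. For every small $\delta>0$, the uphill step $\operatorname{sign}(\xi_2)\,\delta$ along $d^2$ is therefore acceptable. It is returned without expansion when $\Delta_k=\delta$.

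Now $W_k=f_k$, so the search along $e_3$ fails for every initial stepsize $\Delta$. By (3), $g^Te_3=\Delta/2$, while the other components of $g$ do not depend on $\Delta$. Hence $g/\|g\|\to e_3$ as $\Delta\to\infty$.

In the acceleration search take $\Delta_k\|g\|=\rho_k/2$. As $\Delta\to\infty$, the trial value tends to $f_k+\rho_k^2/8>W_k$. This search therefore fails when $\Delta$ is large.

The rotation uses $\sigma=(\alpha,\operatorname{sign}(\xi_2)\delta,0)$ and leaves $e_3$ fixed. Let $\bar x$ be the new point and $\bar d^i$ the new directions. As $\delta\to0$, we have $\bar d^1\to\pm d^1$, and so $|\bar x^T\bar d^2|\to|\xi_2|>1/2$. Moreover, $\bar x^T\bar d^1$ is a positive multiple of
$$
\alpha(\xi_1+\alpha)+\delta(|\xi_2|+\delta),
$$
which vanishes for at most one $\delta>0$. A suitable small $\delta$ thus preserves (12). All iterates of the major step have norm at least $|\xi_2|>1/2$, and the assertion follows. □

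The searches along $d^2$ in this example are misdirected, and they violate the conclusion of Proposition 1(ii) of [12]. If the acceleration searches are deleted, the same points are generated with $\Delta_k\le1$ throughout. The simplex gradient is therefore essential in Proposition 7.

## 6 Sharpness of the complexity bound

We now show that the joint dependence of the leading term of (11) on $F$, $\varepsilon$ and $\bar\Delta$ is exact.

**Proposition 11** *Let $M\ge1$ and $n\ge M+2$. There are positive constants $L_*$ and $c_*$, depending only on $n,M,\gamma,\gamma_1$, with the following property. Let $\bar F,\bar\Delta>0$ and $0<\varepsilon\le c_*\min\{\bar\Delta,\sqrt{\bar F}\}$. For any values of the other parameters, there are a function $f$ and a run of NMDFU such that:*

(a) *$\nabla f$ is $L_*$-Lipschitz continuous, the level sets of $f$ are compact, and $f_0-\inf f\le\bar F$;*

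(b) *$W_k=m_k$ for all $k$, every basic search has $\Delta_k\le\bar\Delta$, and the positive sign is selected whenever it is acceptable;*

(c) *$\|\nabla f(x_k)\|\ge\varepsilon$ at all iterates of the first $T$ major steps, where*
$$
T\ge c_*\,\bar F\varepsilon^{-2}\,(\bar\Delta/\varepsilon)^{2^{M+1}}.
$$

As in the examples of Cartis, Gould and Toint [4], we prescribe the iterates and then interpolate. Each major step will consist of a failed search that spoils the simplex gradient, one downhill step, $M$ uphill steps that cancel almost all of the decrease, and a negligible acceleration step. The main task is to keep the major steps apart while the directions rotate.

We use two classical facts about a nonempty closed set $\mathcal E\subset R^n$.

**(E1) Whitney–Glaeser extension** ([9]; see also [1, Sect. 1]). Suppose that $\varphi:\mathcal E\to R$ and $V:\mathcal E\to R^n$ satisfy, for all $x,y\in\mathcal E$,
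$$
|\varphi(x)-\varphi(y)-V(y)^T(x-y)|\le C\|x-y\|^2,\qquad\|V(x)-V(y)\|\le C\|x-y\|.
$$
Then there is $\Phi:R^n\to R$ with $\Phi=\varphi$ and $\nabla\Phi=V$ on $\mathcal E$, whose gradient has Lipschitz constant at most $C$ times a number depending only on $n$.

**(E2) Regularized distance** [15, Chap. VI, Theorem 2]. Outside $\mathcal E$ there is a smooth function comparable with $\operatorname{dist}(x,\mathcal E)$, whose derivatives of order $j$ are $O(\operatorname{dist}(x,\mathcal E)^{1-j})$, with constants independent of $\mathcal E$. A multiple $\Psi$ of its square, extended by zero, therefore satisfies $\Psi\ge\operatorname{dist}(\cdot,\mathcal E)^2$ and vanishes on $\mathcal E$ together with its gradient. The gradient of $\Psi$ is Lipschitz continuous, with a constant depending only on $n$.

We first define the trajectory. Fix an odd integer $p\ge3$ with $p/(p+2)\ge\gamma/\gamma_1$. Put $\lambda_\ell=1$ for even $\ell$ and $\lambda_\ell=p/(p+2)$ for odd $\ell$. Then $\lambda_\ell\ge1/2$ and
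$$
\gamma\lambda_\ell^2\le\gamma\lambda_\ell\le\gamma_1\lambda_\ell^2.\tag{13}
$$
Let $\delta>0$ be small, let $\delta_j=\delta^{2^j}$ for $j=0,\dots,M$, and let $0<\zeta\le\delta_M^2$. In the rest of this section, all constants depend only on $n,M,\gamma,\gamma_1$.

We identify $R^{M+2}$ with the span of $e_1,\dots,e_{M+2}$ and define in it
$$
\hat g=\big(1/\delta,\,-\gamma\delta,\,\gamma(1-\delta_1),\dots,\gamma(1-\delta_M)\big)^T,\qquad
\sigma=(0,\delta_0,\dots,\delta_M)^T-\zeta\,\frac{\hat g}{\|\hat g\|}.
$$
Thus $-\zeta\le\sigma^1<0$ and $\sigma^{j+2}=\delta_j(1+O(\delta^2))$.

Let $Q$ be the orthogonal matrix of order $M+2$ obtained by applying the rotation to the coordinate directions with displacement $\sigma$. It does not change if $\sigma$ is multiplied by a positive number. With $a^i=\sum_{j\ge i}\sigma^je_j$, the Gram–Schmidt procedure gives
$$
Qe_1=\frac{\sigma}{\|\sigma\|},\qquad
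Qe_{i+1}=\frac{|\sigma^i|}{\|a^i\|}\,\frac{a^{i+1}}{\|a^{i+1}\|}-\operatorname{sign}(\sigma^i)\frac{\|a^{i+1}\|}{\|a^i\|}\,e_i.
$$
Let $J$ exchange $e_1$ and $e_2$ and fix the other coordinate directions. These formulas show that
$$
Q=J+O(\delta),\qquad Qe_3=e_3-\delta e_2+O(\delta^2).\tag{14}
$$
The intended starting points and directions of the major steps are
$$
z_0=0,\qquad z_{\ell+1}=z_\ell+\lambda_\ell Q^\ell\sigma,\qquad d_\ell^i=Q^\ell e_i.
$$
The next lemma separates these points from one another and from the lines along which a search must fail.

**Lemma 12** *There is $c>0$ such that, for all sufficiently small $\delta$ and all $j,\ell\ge0$:*

(i) *$c|j-\ell|\delta\le\|z_j-z_\ell\|\le2|j-\ell|\delta$;*

(ii) *if $j\ne\ell-1$, the distance of $z_j$ from the line through $z_\ell$ with direction $d_\ell^1$ is at least $c|j-\ell|\delta$.*

*Proof* We may suppose that $\nu:=|j-\ell|\ge1$. The matrix $J$ has the simple eigenvalue $-1$, and its other eigenvalues equal $1$. By (14), $Q$ has exactly one eigenvalue near $-1$. This eigenvalue is real, because nonreal ones occur in conjugate pairs, and so it equals $-1$. We may choose a unit eigenvector
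$$
w=(e_2-e_1)/\sqrt2+O(\delta),\qquad Qw=-w.
$$

(i) We have $w^T(z_{\ell+1}-z_\ell)=(-1)^\ell\lambda_\ell\,w^T\sigma$, where $w^T\sigma=\delta/\sqrt2+O(\delta^2)$. Hence $(p+2)\,w^Tz_\ell/w^T\sigma$ equals $\ell$ for even $\ell$ and $\ell+p+1$ for odd $\ell$. As $p$ is odd, these integers are distinct. Those with indices $j$ and $\ell$ differ by at least
$$
\max\{1,\nu-p-1\}\ge\nu/(p+2).
$$
This proves the lower bound. The upper bound follows from $\|\sigma\|\le2\delta$.

(ii) If the assertion is false, there is a sequence of choices of $\delta,\zeta,j,\ell$, with $\delta\to0$, along which the distance is $o(\nu\delta)$. Passing to a subsequence, we may suppose that $\nu\delta$ either tends to zero or is bounded away from zero. In both cases we use
$$
z_{i+1}-z_i=\lambda_i\delta\,d_i^2+O(\delta^2).\tag{15}
$$

Suppose that $\nu\delta\to0$. By (14), for $i$ between $j$ and $\ell$, the vector $d_i^2$ is $d_\ell^2+o(1)$ if $i-\ell$ is even and $d_\ell^1+o(1)$ if $i-\ell$ is odd. Since $j\ne\ell-1$, at least $\nu/3$ of the increments between $z_\ell$ and $z_j$ are of the first kind. Thus
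$$
|(z_j-z_\ell)^Td_\ell^2|\ge(1/6-o(1))\,\nu\delta.
$$
This is a contradiction, because $d_\ell^2$ is orthogonal to $d_\ell^1$.

Suppose that $\nu\delta$ is bounded away from zero, so that $\nu\to\infty$. By (14),
$$
\delta d_i^2=d_i^3-d_{i+1}^3+O(\delta^2),\qquad d_i^2-d_{i+1}^2=(-1)^i\sqrt2\,w+O(\delta).
$$
Insert $\lambda_i=(p+1+(-1)^i)/(p+2)$ in (15) and sum. The first identity makes the constant part telescope. The second evaluates the alternating part in consecutive pairs. We obtain
$$
z_j-z_\ell=\frac{p+1}{p+2}\,(d_\ell^3-d_j^3)+\frac{(j-\ell)\delta}{\sqrt2\,(p+2)}\,w+O(\delta+\nu\delta^2),\tag{16}
$$
where the remainder is $o(\nu\delta)$.

Take the inner product of (16) with $d_\ell^3$. The left side gives $o(\nu\delta)$, since $d_\ell^3$ is orthogonal to $d_\ell^1$. Also $w^Td_\ell^3=O(\delta)$. Therefore
$$
\tfrac12\|d_\ell^3-d_j^3\|^2=(d_\ell^3-d_j^3)^Td_\ell^3=o(\nu\delta).
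$$
As $\nu\delta$ is bounded away from zero, this implies $\|d_\ell^3-d_j^3\|=o(\nu\delta)$. By (16), the direction of $z_j-z_\ell$ is then $\pm w+o(1)$. But $|w^Td_\ell^1|\to1/\sqrt2$, which is again a contradiction. □

*Proof of Proposition 11* We first construct a run whose gradient norms are at least $\gamma/2$, for an arbitrary number $T$ of major steps and an arbitrary $\rho_0$. We then rescale it. Put $r=2\delta^2$, and take $\zeta\le\delta_M^2$ so small that
$$
2\zeta\le\min\{r,\ \theta_l\rho_0\theta^{(n+1)T}\}.\tag{17}
$$

*Interpolation data.* Define $v\in R^{M+2}$ by $v^i=\hat g^i$ for $i\ge3$ and by
$$
v^T\sigma=0,\qquad v^T\hat g=\gamma\zeta\|\hat g\|.\tag{18}
$$
Divide the first equation by $\delta$ and multiply the second by $\delta$. The resulting system for $(v^1,v^2)$ has a matrix tending to the $2\times2$ exchange matrix and a right-hand side of order $\delta$. Hence $v$ is well defined, $v^1,v^2=O(\delta)$, and $\gamma/2\le\|v\|=O(1)$. Put
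$$
v_\ell=Q^{\ell-1}v,\qquad\varphi_0=0,\qquad\varphi_{\ell+1}=\varphi_\ell-\gamma\lambda_\ell(\delta_M^2+\zeta^2).
$$
Let $\mathcal E$ be the union of the closed balls $\mathcal B_\ell\subset R^n$ with centre $z_\ell$ and radius $r$, for $0\le\ell\le T$. On $\mathcal B_\ell$ we prescribe the affine function $\varphi_\ell+v_\ell^T(x-z_\ell)$ and its gradient $v_\ell$.

Let $\nu=|j-\ell|\ge1$. By (14), $Qv-v=O(\delta)$, so $v_j-v_\ell=O(\nu\delta)$. By (18), $v_{i+1}^T(z_{i+1}-z_i)=0$. Summing over the increments between $z_\ell$ and $z_j$ gives
$$
|\varphi_j-\varphi_\ell-v_\ell^T(z_j-z_\ell)|\le\sum_i\Big(|\varphi_{i+1}-\varphi_i|+\|v_{i+1}-v_\ell\|\,\|z_{i+1}-z_i\|\Big)=O(\nu^2\delta^2).
$$
The two affine functions thus differ by $O(\nu^2\delta^2)$ on $\mathcal B_j$. By Lemma 12(i), the two balls are at distance at least $c\nu\delta/2$ when $\delta$ is small. Hence (E1) gives an extension $\Phi$ whose gradient has a Lipschitz constant $L_0$ independent of $\delta,\zeta,T$.

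*The objective function.* We take $f=\Phi+C_0\Psi$, where $\Psi$ is given by (E2) and $C_0$ is chosen below. Fix $\ell$ and put $x(\tau)=z_\ell+\tau d_\ell^1$. By (18), $v_\ell^Td_\ell^1=v^T\sigma/\|\sigma\|=0$. So $\Phi(x(\tau))=\varphi_\ell$ for $|\tau|\le r$, and
$$
\Phi(x(\tau))\ge\varphi_\ell-\tfrac12L_0(|\tau|-r)_+^2\quad\text{for all }\tau.
$$
If $\ell\ge1$, then $z_{\ell-1}=x(-\tau_0)$ with $\tau_0=\lambda_{\ell-1}\|\sigma\|$. Put $\beta=\min\{1/2,\gamma/(12L_0)\}$. Call $\tau$ *exceptional* if $\ell\ge1$ and $|\tau+\tau_0|<\beta\tau_0$.

For $j\notin\{\ell-1,\ell\}$, Lemma 12 gives
$$
\|x(\tau)-z_j\|\ge\max\{c\nu\delta,\ |\tau|-2\nu\delta\}.
$$
For $j=\ell-1$ this distance is $|\tau+\tau_0|$. There is therefore a constant $c'\in(0,1]$ such that $\|x(\tau)-z_j\|\ge c'(|\tau|+\delta)$ for all $j\ne\ell$ and all nonexceptional $\tau$. Since $r\le c'\delta$ for small $\delta$, these $\tau$ satisfy $\operatorname{dist}(x(\tau),\mathcal E)\ge c'(|\tau|-r)_+$. Choosing $C_0=(L_0/2+2)/c'^2$, we obtain
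$$
f(x(\tau))\ge\varphi_\ell+2(|\tau|-r)_+^2\quad\text{for nonexceptional }\tau.\tag{19}
$$

On the exceptional interval, the derivative of $\Phi(x(\tau))$ has modulus at most $3L_0\tau_0/2$, and $\tau_0\le2|\tau|$. Also $\Phi(x(-\tau_0))=\varphi_{\ell-1}>\varphi_\ell$. Hence $f(x(\tau))\ge\varphi_\ell-6L_0\beta\tau^2$ there. Together with (19), this gives
$$
f(x(\tau))\ge\varphi_\ell-\tfrac12\gamma\tau^2\quad\text{for all }\tau.\tag{20}
$$

The gradient of $f$ has a Lipschitz constant $L_*$ independent of $\delta,\zeta,T$. If $y$ is a point of $\mathcal E$ nearest to $x$, then
$$
f(x)\ge f(y)-\|v\|\,\|x-y\|+2\|x-y\|^2.
$$
Thus $f$ has compact level sets and, for some constant $C_1\ge4\gamma$,
$$
f(z_0)-\inf f\le2\gamma T\delta^{2^{M+1}}+C_1.\tag{21}
$$

*The run.* Take $x_0=z_0$ and $W_k=m_k$. We prove by induction that major step $\ell$ starts at $z_\ell$, with directions $d_\ell^1,\dots,d_\ell^{M+2},e_{M+3},\dots,e_n$ and with $W_{k_\ell}\le\varphi_\ell+\gamma\zeta^2$. This is clear for $\ell=0$. Suppose that it holds for some $\ell<T$, and write $\lambda=\lambda_\ell$.

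1. *First search.* The quotient $(f(x(\tau))-\varphi_\ell)/\tau$ vanishes at $\tau=r$. By (19), it is at least $1/\delta$ at $\tau=1/\delta$. Choose $\Delta_k\in(r,1/\delta]$ where it equals $1/\delta$. Every trial length is at least $\min\{\Delta_k,\theta_l\rho_k\}$, which is at least $2\zeta$ by (17). By (20), every trial value exceeds $\varphi_\ell+\gamma\zeta^2-\gamma\tau^2$. The search therefore fails.

2. *Searches $2,\dots,M+2$.* For $j=0,\dots,M$, use the initial stepsize $\lambda\delta_j$ along $d_\ell^{j+2}$. The trial points with positive sign are
$$
P_j=z_\ell+\lambda\sum_{i=0}^j\delta_id_\ell^{i+2}.
$$
They lie in the interior of $\mathcal B_{\ell+1}$. From (18) and the identity $v^{i+2}\delta_i=\gamma(\delta_{i-1}^2-\delta_i^2)$, valid for $i\ge1$, we get
$$
f(P_j)=\varphi_{\ell+1}+\gamma\lambda\zeta^2-\gamma\lambda(\delta_j^2-\delta_M^2)=\varphi_\ell-\gamma\lambda\delta_j^2.\tag{22}
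$$
In each of these searches the memory still contains $f_{k_\ell+1}=\varphi_\ell$. By (13), $P_j$ is acceptable. No expansion occurs: for $j=0$ this follows from (13), and for $j\ge1$ the step is uphill. After these searches the memory consists of $f(P_0)<\dots<f(P_M)$, so $W_k=f_k$.

3. *Remaining basic searches.* Near $P_M$, the function $f$ is constant along $e_{M+3},\dots,e_n$. With sufficiently small $\Delta_k<\rho_k$, these searches fail and give zero difference quotients. We still have $W_k=f_k$.

4. *Acceleration.* By (3), (22) and the choice made in the first search, the simplex gradient is $Q^\ell\hat g$. Take $\Delta_k=\lambda\zeta/\|\hat g\|$. The trial point is $z_{\ell+1}$, the step has length $\lambda\zeta$, and $f$ decreases by $\gamma\lambda\zeta^2$. By (13), it is accepted without expansion. The next reference value is $f(P_M)\le\varphi_{\ell+1}+\gamma\zeta^2$.

5. *Rotation.* The displacement has coordinates $\lambda\sigma$ along the first $M+2$ directions and zero along the others. The first $M+2$ directions therefore become the columns of $Q^{\ell+1}$, and the others are unchanged.

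This completes the induction. All iterates of the first $T$ major steps lie in $\mathcal E$, where the gradient norm is $\|v\|\ge\gamma/2$. All basic searches have $\Delta_k\le1/\delta$.

*Scaling.* Put $s=2\varepsilon/\gamma$ and $\delta=s/\bar\Delta$. If $c_*$ is small enough, then $\delta$ is as small as required above, and $\bar F/s^2\ge2C_1$. Carry out the construction with the initial threshold $\rho_0/s$ and with
$$
T=\left\lfloor\frac{\bar F}{4\gamma s^2\delta^{2^{M+1}}}\right\rfloor\ge\frac{\bar F}{8\gamma s^2\delta^{2^{M+1}}}.
$$
Now replace $f$ by $x\mapsto s^2f(x/s)$, and multiply the iterates, trial lengths and thresholds by $s$. The outcomes of all tests and the Lipschitz constant are unchanged. The gradient norms are at least $\varepsilon$, and the basic searches have $\Delta_k\le\bar\Delta$. By (21), the initial gap is at most $\bar F$.

Continue the run in any way compatible with (b). Substituting the values of $s$ and $\delta$ in the bound for $T$, and decreasing $c_*$ if necessary, gives (c). □

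Every major step evaluates $f$ at least $n$ times, so Proposition 11 also bounds the number of function evaluations from below.

## 7 Concluding remarks and future work

For $M\ge1$, $n\ge M+2$, bounded initial stepsizes and a sufficiently large Lipschitz constant, the worst-case number of major steps of NMDFU has exact order $\varepsilon^{-(2+2^{M+1})}$. Two features combine to produce this exponent. Short uphill steps hide the gradient from the basic searches, and a distant sample point from a failed search hides it from the acceleration search. Removing either feature restores the order $\varepsilon^{-2}$, and Algorithm NMDFU′ removes the second at no cost.

The lower bound concerns the worst admissible choice of initial stepsizes, so it does not conflict with the good numerical results in [12]. The upper bounds count major steps, and hence line searches. The number of function values in a single search depends also on $\Delta_k$ and $\rho_k$.

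The following questions remain open:

- the exact exponent when $n\le M+1$;
- the sharpness of (9) for Hölder continuous gradients;
- the best dependence of the constants on $n$, $M$ and $L/\gamma$, which we have not tried to optimize.
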